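\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\res}{res}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cV}{\mathcal{V}}
\setlist[enumerate]{label=(\alph*)}

\title{An Unconditionally Convergent Nonlinear Eigenvector Algorithm\\
for Wasserstein Discriminant Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wasserstein discriminant analysis (WDA) maximizes a ratio of regularized transport costs over orthonormal projections. The convergence theorem of Roh, Bai and Li for their algorithm WDA-nepv rests on a monotonicity assumption that they left open. We show that for every admissible dataset whose classes are not all identical, the assumption holds for only finitely many values of the regularization parameter $\lambda$. We also give a dataset on which WDA-nepv fails to converge from almost every start. We then change the two matrices in its trace ratio step and prove a stronger convergence theorem without the assumption. For every $\lambda$ and every start, the objective is nondecreasing and the whole sequence of subspaces converges to a stationary point of WDA. The number of iterations needed to reach a given residual has an explicit bound that is independent of the sample size and the ambient dimension, and polynomial in $\lambda$ for fixed subspace dimension. A sufficiently large eigenvalue gap certifies that the limit is the global maximizer. For the unmodified algorithm, we prove convergence for large $\lambda$ and identify the limit.
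\end{abstract}

\section{Introduction}
Supervised linear dimensionality reduction looks for a subspace in which labeled classes are well separated. Fisher linear discriminant analysis (LDA) measures separation by averaging squared distances over all pairs of points. Wasserstein discriminant analysis (WDA) \cite{FCCR} weights the pairs by entropy-regularized optimal transport (OT) matrices \cite{Cuturi}. These depend on the unknown projection, so WDA is a bi-level problem.

Roh, Bai and Li \cite{RBL} proposed the algorithm WDA-nepv, which freezes the OT matrices, solves the resulting trace ratio optimization (TRopt), and repeats. Their main theorem states that the objective increases and that a subsequence converges to a fixed point, characterized by an eigenvector-dependent nonlinear eigenvalue problem (NEPv). The theorem assumes that a gain in the frozen ratio always produces a proportional gain in the true objective. It gives no rate, and it does not assert that the fixed point is stationary for WDA.

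\paragraph{Related work.}
The assumption of \cite{RBL} is closely related to the NEPv Ansatz in the general theory of Li \cite{Li}. Liu, Cai, Chen and Li \cite{LCCL} analyze a self-consistent field (SCF) iteration for a ratio trace surrogate of WDA. Like the general analysis in \cite{CZBL}, theirs requires the nonlinearity to be small relative to an eigenvalue gap. For a related ratio of unregularized transport costs, Li and Lin \cite{LL} observe that freezing the couplings does not guarantee ascent, and prove conditional first-order convergence of a gradient method.

Several of our tools are known. Implicit differentiation of OT matrices is developed in \cite{LRPC,ETLBC}. An NEPv based on the true first-order condition of WDA is suggested as future work in \cite{RBL}. Level shifting is a classical way to stabilize SCF \cite{CLB,BLL}, and our use of the {\L}ojasiewicz inequality follows \cite{AMA,Levitt}. These tools do not say how large a shift WDA needs. Standard stability estimates for regularized OT have constants exponential in $\lambda$ (see, e.g., \cite{LSPC}) or dependent on the smallest entry of the OT matrix \cite{ETLBC}.

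\paragraph{Contributions.}
Our main result, Theorem~\ref{thm:main}, concerns a modification of WDA-nepv that we call WDA-mm. It needs no monotonicity assumption, and it strengthens the conclusions of \cite{RBL} in four ways. Monotonicity comes with an explicit rate. The whole sequence converges. The limit is stationary for WDA. Finally, a gap condition yields the global maximizer of WDA itself, rather than of a frozen ratio. The main estimate is a second-order bound for the regularized Wasserstein distance that is uniform in the number of points and polynomial in $\lambda$ (Theorem~\ref{thm:taylor}).

Some modification is necessary. Theorem~\ref{thm:false} settles the open assumption in the negative, and Example~\ref{ex:cycle} shows that the conclusions drawn from it can fail too. Theorem~\ref{thm:large} nevertheless proves convergence of the unmodified algorithm for large $\lambda$, where the assumption is false.

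\paragraph{Paper outline.}
Section~\ref{sec:ot} studies the sensitivity of regularized Wasserstein distances, and Section~\ref{sec:wda} sets up WDA. Section~\ref{sec:old} analyzes WDA-nepv. Section~\ref{sec:new} presents WDA-mm and its convergence theorem. Section~\ref{sec:end} concludes.

\paragraph{Notation.}
We write $\langle A,B\rangle=\tr(A^TB)$, $\circ$ for the entrywise product, $\|\cdot\|_*$ for the nuclear norm, and $\|\cdot\|_{\max}$ for the largest absolute entry. Matrices $P,Q\in\RR^{d\times p}$, $1\le p<d$, are always orthonormal and are identified with their ranges. Their distance is $s(P,Q)=\|\sin\Theta(P,Q)\|_F$, so that
\[
s(P,Q)^2=\tr\big(Q^T(I-PP^T)Q\big)=\tfrac12\|PP^T-QQ^T\|_F^2 .
\]
For a symmetric $H$ with eigenvalues $\mu_1\ge\dots\ge\mu_d$, put $\gap(H)=\mu_p-\mu_{p+1}$. A \emph{dominant eigenbasis} of $H$ is an orthonormal basis of an invariant subspace for $\mu_1,\dots,\mu_p$. By Ky Fan's theorem, these are exactly the maximizers of $\tr(Q^THQ)$.

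\section{Regularized Wasserstein Distances}\label{sec:ot}
In this section we consider one pair of classes $x_1,\dots,x_n$ and $y_1,\dots,y_m$ in $\RR^d$. Their means are $\bar x,\bar y$, and each point lies within distance $r$ of its class mean.

\paragraph{Structure of the OT matrix.}
Put $z_{ij}=x_i-y_j$ and, for symmetric $\Pi$, $M(\Pi)_{ij}=z_{ij}^T\Pi z_{ij}$. For $\lambda\ge0$, the OT matrix $T=T(\Pi)$ minimizes $\lambda\langle T,M(\Pi)\rangle+\sum T_{ij}\log T_{ij}$ over nonnegative matrices with row sums $1/n$ and column sums $1/m$. Define
\[
C(\Pi)=\sum_{ij}T_{ij}z_{ij}z_{ij}^T,\qquad W(\Pi)=\langle T,M(\Pi)\rangle=\langle C(\Pi),\Pi\rangle .
\]
We write $W(P)$ for $W(PP^T)$, and similarly for other functions of $\Pi$.

Call a matrix \emph{additive} if its entries have the form $a_i+b_j$. Then $T$ is the unique positive matrix with the prescribed sums for which $\log T+\lambda M$ is additive, the logarithm being entrywise \cite{Sinkhorn,Cuturi}. This description also defines $T$ for $\lambda<0$. The Jacobian of the marginal equations in $(a,b)$ is the quadratic form $\sum T_{ij}(a_i+b_j)^2$, which is positive definite on additive matrices. By the implicit function theorem, $T$ is real analytic in $\lambda\in\RR$, $\Pi$ and the data. Moreover,
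\begin{equation}\label{eq:cross}
T_{ij}T_{i'j'}=T_{ij'}T_{i'j}\exp\big(2\lambda(x_i-x_{i'})^T\Pi(y_j-y_{j'})\big).
\end{equation}

Let $\lambda\ge0$ and $\Pi=PP^T$. Summing \eqref{eq:cross} over $i',j'$ gives
\begin{equation}\label{eq:unif}
e^{-8\lambda r^2}\le nm\,T_{ij}\le e^{8\lambda r^2}.
\end{equation}
When a class is transported to itself, $T$ is symmetric and \eqref{eq:cross} gives $T_{ij}=\sqrt{T_{ii}T_{jj}}\,e^{-\lambda M_{ij}}$. Summing over $j$ and using $T_{jj}\le1/n$ yields $1/n\le\sqrt{nT_{ii}}$. In this case, therefore,
\begin{equation}\label{eq:self}
n^{-3}e^{-\lambda M_{ij}}\le T_{ij}\le e^{-\lambda M_{ij}}.
\end{equation}

\paragraph{Derivatives.}
Write $\EE_T[F]=\sum T_{ij}F_{ij}$, with products inside $\EE_T$ taken entrywise. Let $\cR$ be the orthogonal projection, for the inner product $\EE_T[FF']$, onto the orthogonal complement of the additive matrices. Define
\begin{equation}\label{eq:G}
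\widehat T=T-\lambda\,T\circ\cR M,\qquad G(\Pi)=\sum_{ij}\widehat T_{ij}z_{ij}z_{ij}^T .
\end{equation}
The signed matrix $\widehat T$ has the same row and column sums as $T$. The first-order formulas below are those of implicit differentiation \cite{LRPC,ETLBC}.

\begin{lemma}\label{lem:der}
Let $\Delta,\Delta'$ be symmetric, $F=M(\Delta)$ and $F'=M(\Delta')$. Then
\begin{gather*}
(\log T)'[\Delta]=-\lambda\cR F,\qquad W'[\Delta]=\langle G,\Delta\rangle,\\
W''[\Delta,\Delta']=\EE_T\big[(\lambda^2\cR M-2\lambda)\,\cR F\,\cR F'\big].
\end{gather*}
\end{lemma}
\begin{proof}
Differentiate along $\Pi+t\Delta$. The derivative of $\log T$ differs from $-\lambda F$ by an additive matrix. It is orthogonal to all additive matrices because the marginals are fixed. This proves the first formula. Hence
\[
W'[\Delta]=\EE_T[F]-\lambda\EE_T[\cR M\,\cR F]=\langle\widehat T,F\rangle=\langle G,\Delta\rangle.
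\]
The derivative of $\EE_T[F]$ is $-\lambda\EE_T[(\cR F)^2]$. Up to additive matrices, the derivatives of $\cR M$ and $\cR F$ are $F$ and $0$. So the derivative of $\EE_T[\cR M\,\cR F]$ is $\EE_T[(1-\lambda\cR M)(\cR F)^2]$. This gives the last formula for $\Delta'=\Delta$, and polarization gives the general case.
\end{proof}

Up to an additive matrix, $M(\Delta)$ has the entries $-2(x_i-\bar x)^T\Delta(y_j-\bar y)$, which are bounded by $2r^2\|\Delta\|_2$. Therefore
\begin{equation}\label{eq:L2}
\EE_T\big[(\cR M(\Delta))^2\big]\le4r^4\|\Delta\|_2^2 .
\end{equation}
For $\Pi=PP^T$, both $\langle G-C,\Delta\rangle$ and $\frac{d}{dt}\langle C(t\Pi),\Delta\rangle$ have the form $-\lambda\EE_T[\cR M(\Pi)\,\cR M(\Delta)]$. The Cauchy--Schwarz inequality then gives
\begin{equation}\label{eq:first}
\|G(P)-C(P)\|_*\le4\lambda r^4,\qquad\|C(P)-C(0)\|_*\le4\lambda r^4,\qquad\sum_{ij}|\widehat T_{ij}|\le1+2\lambda r^2 .
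\end{equation}

\paragraph{A bound independent of the sample size.}
The second derivative contains three residuals, so \eqref{eq:L2} does not control it. We need a bound for $\cR$ in the maximum norm. Weighted projections are bounded independently of the weights \cite{Stewart}, but with a constant that depends on the subspace, here on $n$ and $m$. The next lemma replaces this dependence by the number of essentially different rows of $T$. Its proof combines threshold cuts, familiar from electrical networks, with a median argument.

\begin{lemma}\label{lem:cut}
Suppose that the rows of a positive matrix $T$ are divided into $N$ groups, and that $T_{ij}T_{i'j'}\le2T_{ij'}T_{i'j}$ for all $j,j'$ whenever $i,i'$ lie in the same group. Then $\|\cR F\|_{\max}\le17N\|F\|_{\max}$ for every $F$.
\end{lemma}
\begin{proof}
Let $\|F\|_{\max}=1$ and write $(\cR F)_{ij}=F_{ij}-(\phi_i-\psi_j)$. Say that $t\in\RR$ \emph{cuts} $(i,j)$ if exactly one of $\phi_i,\psi_j$ exceeds $t$. Orthogonality of $\cR F$ to the additive matrix $1_{\{\phi_i>t\}}-1_{\{\psi_j>t\}}$ gives
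\begin{equation}\label{eq:cut}
\sum_{\rm cut}T_{ij}|\phi_i-\psi_j|\le\sum_{\rm cut}T_{ij}.
\end{equation}

Fix a group and a row $i_0$ in it. With $b_j=T_{i_0j}$ and $a_i=\min_jT_{ij}/b_j$, we have $a_ib_j\le T_{ij}\le2a_ib_j$ on the group. Let $\Phi,\Psi$ be independent random variables taking the values $\phi_i$ ($i$ in the group) and $\psi_j$ with probabilities proportional to $a_i$ and $b_j$. Choose medians $u$ of $\Phi$ and $v$ of $\Psi$. We claim that if $|t-u|,|t-v|\ge K>0$, then
\begin{equation}\label{eq:median}
\EE\big[|\Phi-\Psi|\,1_{\rm cut}\big]\ge\tfrac K2\Pr({\rm cut}).
\end{equation}
If $u,v>t$, then $\Pr({\rm cut})\le\Pr(\Phi\le t)+\Pr(\Psi\le t)$. The disjoint events $\{\Phi\le t,\Psi\ge v\}$ and $\{\Psi\le t,\Phi\ge u\}$ have total probability at least half of this sum. On them the pair is cut and $|\Phi-\Psi|\ge K$. The case $u,v<t$ is symmetric. If $t$ lies between $u$ and $v$, then with probability at least $1/4$ the pair is cut and $|\Phi-\Psi|\ge2K$. This proves \eqref{eq:median}.

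Suppose that $t$ has distance at least $K>4$ from all $2N$ medians. Summing \eqref{eq:median} over the groups gives $\sum_{\rm cut}T_{ij}|\phi_i-\psi_j|\ge\frac K4\sum_{\rm cut}T_{ij}$. By \eqref{eq:cut}, $t$ cuts no pair. Every $t$ strictly between $\phi_i$ and $\psi_j$ is therefore within distance $4$ of a median. Hence $|\phi_i-\psi_j|\le16N$.
\end{proof}

\begin{theorem}\label{thm:taylor}
Let
\begin{equation}\label{eq:L}
N=\min\{n,(1+24\lambda r^2)^p\},\qquad L=10\lambda r^4(1+17\lambda r^2N).
\end{equation}
Then, for all $P,Q$,
\[
\big|W(Q)-W(P)-\langle G(P),QQ^T-PP^T\rangle\big|\le L\,s(P,Q)^2 .
\]
\end{theorem}
\begin{proof}
We may assume $\lambda r>0$, since otherwise $W$ is linear in $\Pi$. Let $\Pi$ be any orthogonal projector of rank $p$. The points $\Pi(x_i-\bar x)$ lie in a $p$-dimensional ball of radius $r$. By the usual volume argument, this ball is covered by at most $(1+2r/\varepsilon)^p\le(1+24\lambda r^2)^p$ balls of radius $\varepsilon=(\log2)/(8\lambda r)$. Grouping the rows by these balls satisfies the hypothesis of Lemma~\ref{lem:cut}, by \eqref{eq:cross}. So does grouping them into singletons. Thus $\|\cR M(\Pi)\|_{\max}\le34Nr^2$. Lemma~\ref{lem:der} and \eqref{eq:L2} now give
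\[
|W''(\Pi)[\Delta,\Delta']|\le\tfrac45L\,\|\Delta\|_2\|\Delta'\|_2 .
\]
Join $PP^T$ to $QQ^T$ by the path $\Pi_t$, $0\le t\le1$, of rank-$p$ projectors that rotates each principal vector at constant speed. Then $\|\dot\Pi_t\|_2=\theta$, the largest principal angle. The quantity to be bounded equals
\[
\Big|\int_0^1\!\!\int_0^tW''(\Pi_u)[\dot\Pi_u,\dot\Pi_t]\,du\,dt\Big|\le\tfrac25L\theta^2\le\tfrac{\pi^2}{10}L\sin^2\theta\le L\,s(P,Q)^2.\qedhere
\]
\end{proof}

\section{Wasserstein Discriminant Analysis}\label{sec:wda}
We now state the problem and record two facts about trace maximization.

\paragraph{Data setup.}
There are $\ell\ge2$ classes $\{x_i^c\}_{i=1}^{n_c}\subset\RR^d$, with means $\bar x^c$. No normalization is assumed. Put $\nu=\ell(\ell-1)/2$, $n=\max n_c$ and $r=\max\|x_i^c-\bar x^c\|_2$. Let $D\ge r$ be the diameter of the dataset, and let $L$ be given by \eqref{eq:L}. Let $Z$ be the set of nonzero within-class differences $x_i^c-x_j^c$.

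\paragraph{Nonlinear trace ratio formulation.}
Let $W_b,C_b,G_b$ be the sums of $W,C,G$ over the $\nu$ pairs of classes $c<c'$. Let $W_w,C_w,G_w$ be the sums over the $\ell$ pairs $(c,c)$. WDA maximizes
\[
f(P)=\frac{W_b(P)}{W_w(P)}=q_P(P),\qquad\text{where}\quad q_P(Q)=\frac{\tr(Q^TC_b(P)Q)}{\tr(Q^TC_w(P)Q)}.
\]
At $\lambda=0$, the matrices $C_b,C_w$ reduce to the constant matrices $S_b,S_w$ of LDA.

Throughout, the dataset is \emph{admissible}, meaning that
\[
\omega:=\min_Q\tr(Q^TS_wQ)>0,\qquad\text{equivalently}\quad\dim\operatorname{span}Z>d-p.
\]
This says precisely that $f$ is defined everywhere. By \eqref{eq:unif}, it is equivalent to the positive uniform lower bound that \cite{RBL} requires for the sum of the $p$ smallest eigenvalues of $C_w(P)$. We have
\begin{equation}\label{eq:range}
e^{-8\lambda r^2}\omega\le W_w(P)\le2\ell r^2,\qquad0<W_b(P)\le\nu D^2 .
\end{equation}
The upper bound on $W_w$ holds because the uniform coupling has maximal entropy, so its transport cost is at least that of $T$. By Lemma~\ref{lem:der}, the gradient of $f$ on the Grassmann manifold is
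\begin{equation}\label{eq:grad}
\grad f(P)=\frac{2}{W_w(P)}(I-PP^T)H(P)P,\qquad H(P):=G_b(P)-f(P)G_w(P).
\end{equation}
The gradient of $q_P$ at $P$ is given by the same formula with $C_b,C_w$ in place of $G_b,G_w$.

\paragraph{Trace ratio optimization.}
Let $A,B$ be symmetric, with $\tr(Q^TBQ)>0$ for all $Q$. By Ky Fan's theorem, $Q$ maximizes $\tr(Q^TAQ)/\tr(Q^TBQ)$ with value $\rho$ if and only if $Q$ is a dominant eigenbasis of $A-\rho B$ and $\tr(Q^T(A-\rho B)Q)=0$. Neither matrix needs to be definite. We also use the following standard estimates.

\begin{lemma}\label{lem:eig}
Let $Q$ be a dominant eigenbasis of $H$ and let $\delta=\tr(Q^THQ)-\tr(P^THP)$. Then
\[
\gap(H)\,s(P,Q)^2\le\delta,\qquad\|(I-PP^T)HP\|_F^2\le(\mu_1-\mu_d)\,\delta .
\]
\end{lemma}
\begin{proof}
Shift $H$ so that $\mu_p=-\mu_{p+1}$. Use coordinates in which $H$ is diagonal and $QQ^T=\operatorname{diag}(I_p,0)$. The matrix $\Delta=QQ^T-PP^T$ satisfies $(\Delta^2)_{ii}=|\Delta_{ii}|$, so $\delta=\frac12\sum_{ij}(|\mu_i|+|\mu_j|)\Delta_{ij}^2$. The first bound follows from $|\mu_i|\ge\gap(H)/2$. The second follows from
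\[
\|(I-PP^T)HP\|_F^2=\tfrac12\|H\Delta-\Delta H\|_F^2=\tfrac12\sum_{ij}(\mu_i-\mu_j)^2\Delta_{ij}^2.\qedhere
\]
\end{proof}

\section{The Existing Algorithm}\label{sec:old}
WDA-nepv is the iteration $P_{k+1}\in\arg\max_Qq_{P_k}(Q)$. As in \cite{RBL}, all subproblems in this paper are solved exactly. The analysis in \cite[Section~5.5]{RBL} uses the following hypothesis.

\begin{assumption}[\cite{RBL}]\label{as:mono}
There is $c_0>0$ such that, for all $P,Q$ and $\eta\in\RR$, the inequality $q_P(Q)\ge f(P)+\eta$ implies $f(Q)\ge f(P)+c_0\eta$.
\end{assumption}

Under it, they prove that $f(P_k)$ is nondecreasing and that a subsequence converges to a dominant eigenbasis $P_*$ of $C_b(P_*)-f(P_*)C_w(P_*)$. Given a positive gap, they conclude that $P_*$ is the maximizer of $q_{P_*}$.

\subsection{Failure of the Monotonicity Assumption}
We call two classes identical if their empirical measures agree. If all classes are identical, then $f$ is constant.

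\begin{theorem}\label{thm:false}
The following statements hold.
\begin{enumerate}
\item If the classes are not all identical, then even the case $\eta=0$ of Assumption~\ref{as:mono} fails for all sufficiently large $\lambda$.
\item For every such dataset, Assumption~\ref{as:mono} holds for only finitely many $\lambda\ge0$.
\item Let $d-p\ge2$, and fix $\lambda>0$ and class sizes with $\sum(n_c-1)>d-p$. Then the case $\eta=0$ fails for Lebesgue almost every dataset.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) We first find $z_0\in Z$ and $\bar P$ with $\bar P^Tz_0=0$ such that the classes projected by $\bar P$ are not all identical. Let $\xi\ne0$ be the difference of the empirical measures of two classes, and let $Y$ be its support. Points of $Y$ at which $\xi$ has the same sign belong to a common class.

There is a line of nonzero $\xi$-mass parallel to some $z_0\in Z$. If $Y$ is collinear, any $z_0$ not parallel to $Y$ will do, and one exists by admissibility. Otherwise, take a vertex $v$ of $\operatorname{conv}Y$ and two edges at $v$. If $\xi$ has constant sign on one of these edges, use the line through that edge. If not, the two edges contain points $w,w'$ whose sign is opposite to that of $v$. Then $z_0=w-w'\in Z$. The line $v+\RR z_0$ meets $\operatorname{conv}Y$ only at $v$, because $w-v$ and $w'-v$ span distinct extreme rays of the tangent cone at $v$.

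The projection of $\xi$ onto $z_0^\perp$ is thus nonzero. Choose a unit vector $p_1\perp z_0$ such that $x\mapsto p_1^Tx$ is injective on the support of this projection. Complete $p_1$ to $\bar P$ inside $z_0^\perp$.

Define $P(t)$ by replacing the column $p_1$ with $\sqrt{1-t^2}\,p_1+tz_0/\|z_0\|$. For $z\in Z$ with $\bar P^Tz=0$, we have $\|P(t)^Tz\|^2=h_zt^2$, where $h_z=(z_0^Tz)^2/\|z_0\|^2$. Let $h$ be the smallest positive $h_z$. For small $t$, all other $z\in Z$ satisfy $\|P(t)^Tz\|^2\ge g$ with a constant $g>0$. Also, $W_b(P(t))$ lies between two positive constants independent of $\lambda$, since it dominates the sum of the unregularized transport costs.

By \eqref{eq:self}, for small $t$ and $u$,
\[
\tr\big(P(u)^TC_w(P(t))P(u)\big)=Su^2+\epsilon(u).
\]
Here $S$ is independent of $u$ and lies within constant factors of $e^{-\lambda ht^2}$, while $\epsilon,\epsilon'=O(e^{-\lambda g})$. Hence, uniformly for $\lambda^{-1}\le t\le\lambda^{-1/4}$ as $\lambda\to\infty$,
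\begin{align*}
\log f(P(t))&=\lambda ht^2-2\log t+O(1),\\
V(\lambda,t)&:=\partial_u\log q_{P(t)}(P(u))\big|_{u=t}=-2/t+O(1).
\end{align*}
At $t=\lambda^{-1},\lambda^{-1/2},\lambda^{-1/4}$, the first expression is asymptotic to $2\log\lambda$, $\log\lambda$ and $h\sqrt\lambda$, respectively. Put $U(\lambda,t)=\partial_t\log f(P(t))$. For each large $\lambda$ there are therefore $t_1,t_2$ with
\begin{equation}\label{eq:signs}
U(\lambda,t_1)<0<U(\lambda,t_2),\qquad V(\lambda,t_1)<0,\quad V(\lambda,t_2)<0.
\end{equation}
Take $P=P(t_2)$ and $Q=P(u)$, with $u$ slightly below $t_2$. Then $q_P(Q)>f(P)>f(Q)$.

(b) Choose $\lambda_1$ such that the preceding argument applies to all $\lambda\ge\lambda_1$, and fix the points $t_1,t_2$ obtained for $\lambda_1$. The function
\[
\Xi(\lambda)=U(\lambda,t_1)V(\lambda,t_2)-U(\lambda,t_2)V(\lambda,t_1)
\]
is analytic on $\RR$, and it is positive at $\lambda_1$ by \eqref{eq:signs}. So it has finitely many zeros in $[0,\lambda_1]$. If Assumption~\ref{as:mono} holds at $\lambda$, then taking $\eta=q_P(Q)-f(P)$ shows that $f-c_0q_P$ is minimized at $P$, for every $P$. Thus $U=c_0V$ and $\Xi(\lambda)=0$.

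(c) Let $\Gamma_f$ and $\Gamma_q$ be the gradients of $f$ and $q_P$ at $P$. If they are linearly independent, some direction increases $q_P$ and decreases $f$, so the case $\eta=0$ fails. For fixed $P$, the Gram determinant of $W_w^2\Gamma_f$ and $W_w^2\Gamma_q$ is analytic on the whole data space. It suffices to find one dataset and one $P$ at which it is nonzero.

Rescaling the data has the same effect as changing $\lambda$. So \eqref{eq:signs} provides a dataset of the given sizes and a $P$ with $\Gamma_f\ne\Gamma_q$. After a small translation of class $1$, we may also assume $a:=P^T\sum_{c>1}(\bar x^1-\bar x^c)\ne0$. Now translate class $1$ by a vector $b$ with $P^Tb=0$. This changes none of $M,T,\widehat T,f$ at $P$. Since $T$ and $\widehat T$ have the same marginals, both gradients change by $2ba^T/W_w$. Thus $\Gamma_f-\Gamma_q\neq0$ stays fixed, while $\Gamma_q$ ranges over an affine space of dimension $d-p\ge2$. For some $b$ the two are linearly independent.
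\end{proof}

The next example shows that the conclusions of \cite{RBL} cannot be recovered by a different proof.

\begin{example}\label{ex:cycle}
Let $d=2$, $p=1$ and $\lambda=1/288$; any other $\lambda>0$ is obtained by rescaling the data. Take the classes
\[
\{(7,0),(-5,0)\},\qquad\{(5,0),(-7,0)\},\qquad\{(0,3),(0,-3)\}.
\]
By \eqref{eq:cross}, two classes $\{u\pm a\}$ and $\{v\pm b\}$ have
\[
C(P)=(u-v)(u-v)^T+aa^T+bb^T-\tanh(2\lambda a^TPP^Tb)\,(ab^T+ba^T).
\]
For $P=(\cos\theta,\sin\theta)^T$, this gives
\[
C_b=6\begin{bmatrix}13+12\alpha_1&-6\tau\\-6\tau&3\end{bmatrix},\qquad
C_w=6\begin{bmatrix}24\alpha_1&0\\0&3\alpha_2\end{bmatrix},
\]
where $\alpha_1=1-\tanh\frac{\cos^2\theta}4$, $\alpha_2=1-\tanh\frac{\sin^2\theta}{16}$ and $\tau=\tanh\frac{\cos\theta\sin\theta}8$.

The next iterate is the top eigenvector of this pencil. The diagonal ratios are $\rho_1=\frac12+\frac{13}{24\alpha_1}$ and $\rho_2=1/\alpha_2$. At $\theta=0$ they are $1.217\ldots$ and $1$, and at $\theta=\pi/2$ they are $1.041\ldots$ and $1.066\ldots$. Hence both axes are fixed points. For $0<\theta<\pi/2$ we have $\tau>0$, so the top eigenvalue is simple and its eigenvector has nonzero components of opposite signs. The iteration is therefore $\pm\theta\mapsto\mp\chi(\theta)$, where $\chi$ is smooth on $[0,\pi/2]$, fixes both endpoints, and maps the open interval into itself. Linearizing the second row of the eigenvalue equation at $0$ and the first row at $\pi/2$ gives
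\[
\chi'(0)=\frac{12}{13e^{1/2}-11}>1.1,\qquad\chi'(\pi/2)=\frac3{48e^{1/8}-52}>1.2 .
\]
Both endpoints repel. Thus $\chi$ maps $J=[\varepsilon,\pi/2-\varepsilon]$ into its interior for every small $\varepsilon>0$.

Consequently, \emph{from every start off the two axes, WDA-nepv does not converge, and none of its accumulation points is a fixed point}. Indeed, the iterates alternate between the disjoint compact sets $J$ and $-J$. For fixed $J$, this behavior persists under small perturbations of the data.

Monotonicity fails as well. Since $\tau\cos\theta\sin\theta\ge0$, we have $f\le\max\{\rho_1,\rho_2\}$, so $\theta=0$ is the unique global maximizer. Orbits that start near $0$, but not at $0$, leave a fixed neighborhood of it. If they start close enough, $f$ drops below its initial value.
\end{example}

\subsection{Convergence of WDA-nepv for Large $\lambda$}
Call $P_0$ \emph{generic} if $\|P_0^Tz\|\ne\|P_0^Tz'\|$ for all $z,z'\in Z$ with $z\ne\pm z'$. Almost every $P_0$ is generic. Order $Z$ by increasing $\|P_0^Tz\|$, and let $\cV$ be the span of the shortest initial segment of rank $d-p$. Let $P_\cV$ be an orthonormal basis of $\cV^\perp$.

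\begin{theorem}\label{thm:large}
Let $P_0$ be generic, and suppose that the classes projected by $P_\cV$ are not all identical. There is $g_0>0$ such that, for all sufficiently large $\lambda$, WDA-nepv converges to some $P_*$ that is the unique maximizer of $q_{P_*}$, and
\[
s(P_{k+1},P_*)\le e^{-g_0\lambda}s(P_k,P_*)\quad(k\ge1),\qquad s(P_*,P_\cV)\le e^{-g_0\lambda}.
\]
\end{theorem}
\begin{proof}
All constants in this proof are independent of $\lambda$. Say that $P$ has margin $g$ if, for some $t\ge0$, the space $\cV$ is spanned by elements $z\in Z$ with $\|P^Tz\|^2\le t$, while $\|P^Tz\|^2\ge t+g$ on $Z\setminus\cV$. For such a $P$, let $Q$ maximize $q_P$, with value $\rho(P)$. The hypothesis bounds $\tr(P_\cV^TC_b(P)P_\cV)$ below by a positive constant. So \eqref{eq:self} gives $1/\rho(P)\le1/q_P(P_\cV)=O(e^{-\lambda(t+g)})$. Again by \eqref{eq:self}, for some $c>0$,
\[
c\,e^{-\lambda t}s(Q,P_\cV)^2\le\tr(Q^TC_w(P)Q)\le\nu D^2/\rho(P).
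\]
Hence $s(Q,P_\cV)^2=O(e^{-\lambda g})$.

For large $\lambda$, the start $P_0$ and all points of $\mathcal B=\{P:s(P,P_\cV)\le\lambda^{-1/2}\}$ have a common margin $g>0$. Thus $P_1\in\mathcal B$, and the iteration maps $\mathcal B$ into itself. On $\mathcal B$, write
\[
C_w(P)-C_b(P)/\rho(P)=B(P)+E(P),
\]
where $B$ collects the within-class terms with $z\in\cV$. By \eqref{eq:self}, $B$ has kernel $\cV^\perp$, its nonzero eigenvalues lie between two positive constants, and $\|E\|=O(e^{-\lambda g})$. Lemmas~\ref{lem:der} and~\ref{lem:cut}, with singleton groups, show that every $\log T_{ij}$ is $O(\lambda)$-Lipschitz in $P$. The same is then true of $\log\rho$. Therefore $B$ and $E$ have Lipschitz constants $O(\lambda)$ and $O(\lambda e^{-\lambda g})$ on $\mathcal B$.

The next iterate is uniquely given by the spectral projector $\Psi(B,E)$ of $B+E$ for its $p$ smallest eigenvalues. The map $\Psi$ is smooth for $B$ in the compact convex set just described and $E$ near $0$, and $\Psi(B,0)=P_\cV P_\cV^T$ is constant. Hence $\partial_B\Psi=O(\|E\|)$ and $\partial_E\Psi=O(1)$. The iteration is thus a contraction of $\mathcal B$ with factor $O(\lambda e^{-\lambda g})$. Banach's fixed point theorem gives the result with $g_0=g/3$.
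\end{proof}

The space $\cV$ depends only on $P_0$ and the within-class differences. In this regime, the output of WDA-nepv is therefore asymptotically independent of the relative positions of the classes.

\section{A Monotone Bi-Level Nonlinear Eigenvector Algorithm}\label{sec:new}
In this section we replace $q_P$ by a trace ratio that minorizes $f$. The resulting minorize--maximize method, WDA-mm, retains the OT step and the TRopt step of WDA-nepv.

\subsection{WDA-mm}
For a shift $\sigma>0$, define
\begin{equation}\label{eq:AB}
A=G_b(P)+aI-\nu\sigma(I-PP^T),\qquad B=G_w(P)+bI+\ell\sigma(I-PP^T).
\end{equation}
The scalars $a,b$ are chosen so that $\tr(P^TAP)=W_b(P)$ and $\tr(P^TBP)=W_w(P)$. Put $\beta(t)=\nu+\ell t$.

\paragraph{Algorithm outline.}
Start from any $P_0$ and any $\sigma=\sigma_0>0$. At the $k$th iteration:
\begin{enumerate}[label=\arabic*.]
\item Compute the OT matrices at $P_k$, and then $G_b(P_k)$ and $G_w(P_k)$ from \eqref{eq:G}.
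\item Form $A,B$ by \eqref{eq:AB} with $P=P_k$. If the sum of the $p$ smallest eigenvalues of $B$ is not positive, double $\sigma$ and repeat this step.
\item Compute a maximizer $Q$ of $\tr(Q^TAQ)/\tr(Q^TBQ)$, with value $\rho$.
\item Set $P_{k+1}=Q$ if
\begin{equation}\label{eq:test}
\beta(f(Q))\ge\beta(\rho)\Big(1+\frac{\sigma\,s(P_k,Q)^2}{4r^2}\Big).
\end{equation}
Otherwise double $\sigma$ and return to step 2.
\end{enumerate}
The shift is carried over to the next iteration, and the constant $L$ is never used. Computing $\cR M$ adds one linear system of order less than $n_c+n_{c'}$ for each pair of classes. Thus WDA-mm uses first-order information, but it does not differentiate through Sinkhorn iterations.

\begin{lemma}\label{lem:minor}
Let $\sigma\ge2L$. Then, for all $P,Q$, we have $\tr(Q^TBQ)>0$ and
\[
f(Q)\ge\frac{\tr(Q^TAQ)}{\tr(Q^TBQ)},
\]
with equality at $Q=P$. In particular, Assumption~\ref{as:mono} holds with $c_0=1$ when this ratio replaces $q_P$. Moreover, the test \eqref{eq:test} succeeds.
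\end{lemma}
\begin{proof}
Let $s=s(P,Q)$. Summing Theorem~\ref{thm:taylor} over the pairs of classes gives
\[
W_b(Q)\ge\tr(Q^TAQ)+\tfrac12\nu\sigma s^2,\qquad W_w(Q)\le\tr(Q^TBQ)-\tfrac12\ell\sigma s^2 .
\]
Since $W_b,W_w>0$, the first assertions follow. For the maximizer $Q$ we have $\rho\ge f(P)>0$, and hence $W_b(Q)-\rho W_w(Q)\ge\frac12\beta(\rho)\sigma s^2$. Dividing by $W_w(Q)\le2\ell r^2$ gives \eqref{eq:test}.
\end{proof}

Consequently, the shift never exceeds
\[
\bar\sigma=\max\{\sigma_0,4L\},
\]
and it is doubled at most $\log_2(\bar\sigma/\sigma_0)$ times in the entire run. Let $\sigma_*$ be its final value.

\subsection{Convergence of WDA-mm}
We measure progress by the normalized NEPv residual
\[
\res(P)=\frac{\|(I-PP^T)H(P)P\|_F}{\beta(f(P))}.
\]
By \eqref{eq:grad}, it vanishes exactly at the stationary points of $f$.

\begin{theorem}\label{thm:main}
Let $\{P_k\}$ be generated by WDA-mm for any admissible dataset, any $\lambda\ge0$, any $P_0$ and any $\sigma_0>0$. The following statements hold.
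\begin{enumerate}
\item The sequence $f(P_k)$ is nondecreasing and convergent. With $\Gamma=D^2(1+2\lambda r^2)+\bar\sigma$,
\begin{equation}\label{eq:rate}
\sum_{k=0}^\infty\res(P_k)^2\le18\,\Gamma^2\Big(8\lambda r^2+\log\big(1+\ell D^2/\omega\big)\Big).
\end{equation}
\item We have $\sum_ks(P_k,P_{k+1})<\infty$. In particular, the whole sequence of subspaces converges to some $P_*$.
\item Put $H_*=H(P_*)$ and $\beta_*=\beta(f(P_*))$. Then $P_*$ is a dominant eigenbasis of $H_*+\sigma_*\beta_*P_*P_*^T$, and it is a stationary point of $f$.
\item If $\gap(H_*)>\bar\sigma\beta_*$, then $P_*$ is a dominant eigenbasis of $H_*$ and the unique global maximizer of $f$. In this case $s(P_k,P_*)=O(\zeta^k)$ for some $\zeta<1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Write $f_k=f(P_k)$, $\beta_k=\beta(f_k)$ and $s_k=s(P_k,P_{k+1})$. Let $\rho_k$ be the accepted value of $\rho$, and put $u_k=\log(\beta_{k+1}/\beta_k)$.

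(a) The point $P_k$ is feasible in step 3, so \eqref{eq:test} gives $f_k\le\rho_k\le f_{k+1}$. By \eqref{eq:range}, the sequence $f_k$ converges. Since $\beta_0\ge\nu$, we also have
\begin{equation}\label{eq:sumu}
\sum_ku_k\le8\lambda r^2+\log(1+\ell D^2/\omega).
\end{equation}
It remains to prove
\begin{equation}\label{eq:resu}
\res(P_k)^2\le18\Gamma^2u_k .
\end{equation}
By \eqref{eq:first}, the matrix $G$ of each pair of classes has nuclear norm at most $D^2(1+2\lambda r^2)$. Thus $\res(P_k)\le\Gamma$, which settles the case $u_k>1/2$.

Let $u_k\le1/2$ and put $y=\beta(\rho_k)/\beta_k-1$. Then $0\le y\le e^{u_k}-1\le2u_k\le1$. Up to a multiple of $I$, the matrix $A-\rho_kB$ equals
\begin{equation}\label{eq:Htilde}
\widetilde H_k=G_b(P_k)-\rho_kG_w(P_k)+\sigma\beta(\rho_k)P_kP_k^T .
\end{equation}
Its extreme eigenvalues differ by at most $\beta(\rho_k)\Gamma\le2\beta_k\Gamma$. The iterate $P_{k+1}$ is a dominant eigenbasis of it, and
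\[
\tr(P_{k+1}^T\widetilde H_kP_{k+1})-\tr(P_k^T\widetilde H_kP_k)=(\rho_k-f_k)W_w(P_k)\le2r^2\beta_ky .
\]
Lemma~\ref{lem:eig} gives $\|(I-P_kP_k^T)\widetilde H_kP_k\|_F\le2r\beta_k\sqrt{\Gamma y}$. The shift term does not contribute to this residual. Replacing $\rho_k$ by $f_k$ changes it by at most $(\rho_k-f_k)\ell\Gamma=\beta_k\Gamma y$. Since $r^2\le\Gamma$, we obtain $\res(P_k)\le3\Gamma\sqrt y$. This proves \eqref{eq:resu}, and \eqref{eq:rate} follows from \eqref{eq:sumu}.

(b) The function $\varphi=\log\beta(f)$ is real analytic on the compact Grassmann manifold, and $\|\grad\varphi\|=2\ell\res/W_w$. By \eqref{eq:test}, \eqref{eq:resu} and \eqref{eq:range}, there is $c_1>0$ such that
\begin{equation}\label{eq:ascent}
u_k\ge c_1s_k^2,\qquad u_k\ge c_1\|\grad\varphi(P_k)\|^2 .
\end{equation}
Let $\varphi_\infty=\lim\varphi(P_k)$ and $e_k=\varphi_\infty-\varphi(P_k)$, so that $u_k=e_k-e_{k+1}$. If some $e_k$ vanishes, the subspaces are constant from then on. Suppose that all $e_k$ are positive.

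The {\L}ojasiewicz gradient inequality (see \cite{AMA}), together with compactness, provides $\vartheta\in[\frac12,1)$ and $c_2>0$ such that $\|\grad\varphi\|\ge c_2|\varphi-\varphi_\infty|^\vartheta$ wherever $|\varphi-\varphi_\infty|$ is sufficiently small. By \eqref{eq:ascent}, $u_k\ge c_1s_k\|\grad\varphi(P_k)\|$. For large $k$, concavity of $t^{1-\vartheta}$ therefore gives
\[
e_k^{1-\vartheta}-e_{k+1}^{1-\vartheta}\ge(1-\vartheta)\,u_k/e_k^\vartheta\ge(1-\vartheta)c_1c_2\,s_k .
\]
Summing over $k$ proves (b).

(c) We have $\rho_k\to f(P_*)$, and eventually $\sigma=\sigma_*$. Pass to the limit in the inequalities $\tr(P_{k+1}^T\widetilde H_kP_{k+1})\ge\tr(Q^T\widetilde H_kQ)$. By \eqref{eq:Htilde}, $P_*$ is a dominant eigenbasis of $H_*+\sigma_*\beta_*P_*P_*^T$. Its range is then invariant under $H_*$, so $\grad f(P_*)=0$ by \eqref{eq:grad}.

(d) By (c), an eigenvalue of $H_*$ on the orthogonal complement of $P_*$ exceeds an eigenvalue on the range of $P_*$ by at most $\sigma_*\beta_*$. If $P_*$ were not dominant for $H_*$, the complement would carry an eigenvalue at least $\mu_p$, and the range one at most $\mu_{p+1}$. This contradicts the gap condition. Theorem~\ref{thm:taylor} and Lemma~\ref{lem:eig} now give, for every $Q$,
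\begin{align*}
W_b(Q)-f(P_*)W_w(Q)&\le\langle H_*,QQ^T-P_*P_*^T\rangle+L\beta_*s(P_*,Q)^2\\
&\le-\big(\gap(H_*)-L\beta_*\big)s(P_*,Q)^2 .
\end{align*}
Hence $P_*$ is the unique global maximizer, and the Hessian of $\varphi$ at $P_*$ is negative definite. It follows that $e_k=O(\|\grad\varphi(P_k)\|^2)$. By \eqref{eq:ascent}, $e_k$ decays geometrically and $s_k=O(\sqrt{e_k})$. Summing the tail of $s_k$ gives the rate.
\end{proof}

By \eqref{eq:rate}, a residual of at most $\varepsilon$ is reached in $O(\varepsilon^{-2})$ iterations. For fixed $r,D,\omega,\ell$ and $\sigma_0$, the constant is bounded independently of $n$ and $d$ by a polynomial in $\lambda$ of degree $2p+5$. Using $N\le n$ instead gives a bound that is polynomial in $n$ and $\lambda$, uniformly in $p$.

The condition in (d) is checked at the limit. The next result gives a condition that can be checked before the run.

\begin{corollary}\label{cor:global}
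Let $\hat\rho$ be the optimal value of LDA, $\gamma=\gap(S_b-\hat\rho S_w)$ and $\kappa=p\|S_w\|_2/\omega\ge1$. If
\[
\bar\sigma<\min\Big\{\frac{2\omega}\ell,\ \frac\gamma{11\kappa\beta(\hat\rho)}\Big\},
\]
then from every start WDA-mm converges at a linear rate to the unique global maximizer of WDA.
\end{corollary}
\begin{proof}
Put $f_*=f(P_*)$ and $\delta=\bar\sigma\beta_*$. By \eqref{eq:first} and $8\lambda r^4\le\bar\sigma/4$, both $H_*$ and $C_*:=C_b(P_*)-f_*C_w(P_*)$ lie within $\delta/4$ of $S_b-f_*S_w$ in nuclear norm. Since $\tr(P_*^TC_*P_*)=0$, we obtain
\[
f_*-\hat\rho\le\delta/(4\omega),\qquad\tr(P_*^TH_*P_*)\le\delta/2.
\]
The first inequality and $\ell\bar\sigma<2\omega$ give $\beta_*\le2\beta(\hat\rho)$.

Let $\widehat P$ solve LDA. Theorem~\ref{thm:main}(c) gives $\tr(\widehat P^TH_*\widehat P)\le\delta/2+p\delta$, so $(\hat\rho-f_*)\tr(\widehat P^TS_w\widehat P)\le2p\delta$. Hence $|f_*-\hat\rho|\le2p\delta/\omega$, and
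\[
\|H_*-(S_b-\hat\rho S_w)\|_2\le(\tfrac14+2\kappa)\delta .
\]
Since $\gamma>\frac{11}2\kappa\delta$, Weyl's inequality gives $\gap(H_*)\ge\gamma-(\frac12+4\kappa)\delta>\delta$. Theorem~\ref{thm:main}(d) applies.
\end{proof}

\section{Conclusion and Future Works}\label{sec:end}

\paragraph{Conclusion.}
On every admissible dataset with non-identical classes, the monotonicity assumption behind WDA-nepv fails for all but finitely many $\lambda$. The algorithm itself can oscillate from almost every start, although it converges in the large-$\lambda$ setting of Theorem~\ref{thm:large}. Correcting and shifting its two cross-covariance matrices turns the trace ratio into a minorant of the WDA objective. The resulting method converges monotonically to a stationary point from every start, with an iteration bound independent of the sample size and the ambient dimension.

\paragraph{Future works.}
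Without a gap condition, the limit is only guaranteed to be stationary. We do not know whether the exponent $p$ in \eqref{eq:L} can be lowered. Our analysis assumes exact solutions of the subproblems and includes no numerical experiments. An analysis of inexact solves and a practical comparison with WDA-nepv remain to be carried out.

\end{document}
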